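\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\td}{td}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cont}{\mathfrak{c}}
\begin{document}

\title{On the number of distances needed to force bimonotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjisavvas (2025) proved that a bimonotone operator, i.e., one satisfying $\langle x^*-y^*,x-y\rangle=0$ on its graph, reduces after a translation to a skew symmetric linear operator. We ask for how many values of $\|x-y\|$ this identity has to be assumed when nothing is known about the regularity of the operator. In a real Banach space of dimension at least three, and for convex domains containing a ball of radius greater than $1$, the single value $1$ suffices if and only if the space is not a finite-dimensional Euclidean space. The bound on the radius is sharp. In dimension two the answer is different: for a typical norm in the sense of Baire category, every set of fewer than continuum many values admits an everywhere defined counterexample, although one value suffices for a dense set of norms.
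\end{abstract}

\section{Introduction and preliminaries}

Throughout, $X$ is a real normed space with dual $X^*$ and unit sphere $S$. An operator $T:X\rightrightarrows X^*$, with domain $\dom T$ and graph $\gph T$, is bimonotone \cite{CCMP} when
\begin{equation}\label{bimon}
\langle x^*-y^*,x-y\rangle=0
\end{equation}
for all $(x,x^*),(y,y^*)\in\gph T$. Extending a result of \cite{BHS}, Hadjisavvas \cite{H} showed that such an operator becomes single-valued, linear and skew symmetric once it is translated and its values are restricted to the span of its domain. In particular, if $\dom T$ has interior points, then $T(x)=Ax+v^*$ on $\dom T$, with $A$ linear and skew symmetric and $v^*\in X^*$. No continuity or measurability is required.

Here we examine how much of the hypothesis can be discarded, still without any regularity assumption. Given $D\subseteq(0,\infty)$, call $T$ \emph{$D$-bimonotone} if (\ref{bimon}) holds for those pairs in the graph with $\|x-y\|\in D$. Call $D$ \emph{sufficient} if every $D$-bimonotone operator with domain $X$ is bimonotone, and let $\nu(X)$ be the least cardinality of a sufficient set. By scaling, $\nu(X)=1$ means that $\{1\}$ is sufficient. Clearly $\nu(X)\le\cont$, the cardinality of the continuum.

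Although the conclusion of \cite{H} is unaffected by passing to an equivalent norm, $\nu(X)$ depends strongly on the norm. We show that $\nu(X)=1$ for every Banach space of dimension at least three, except the finite-dimensional Euclidean spaces (Theorem \ref{main}). One might expect the Euclidean plane to be the only exception in dimension two. Instead, we prove that a typical normed plane has $\nu(X)=\cont$ (Theorem \ref{plane}). All counterexamples on the whole space are necessarily unbounded on every ball, and ours use the axiom of choice.

In Euclidean space the question is a first order version of the theorem of Beckman and Quarles \cite{BQ} on maps preserving the unit distance, and the Euclidean exception has a familiar source. Field homomorphisms appear in Tyszka's version of that theorem \cite{T}. Derivations appear in the work of Kurepa \cite{K} and Jurkat \cite{J}, and in the result of Boros and Erdei \cite{BE} on additive functions satisfying $uf(u)+vf(v)=0$ on the unit circle. Our concern is with the other spaces. For a non-Euclidean norm, (\ref{bimon}) is not the linearized distance condition studied in \cite{KP}, and the analogy breaks down: the Beckman--Quarles theorem holds in every normed plane whose unit ball is not a parallelogram \cite[Theorem 2.1]{Al}.

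Some of our tools have precedents. Connected intersections of spheres were used by Szab\'o \cite{Sz} in his study of orthogonally additive maps. The idea of limiting the relations among unit vectors of a typical norm is due to Matou\v{s}ek \cite{M} and was developed by Alon, Buci\'c and Sauermann \cite{ABS}. We express it as a transcendence inequality of the kind used for Zilber's generic functions \cite{Z}. The notion of stress comes from the rigidity theory of frameworks.

Let us fix some notation. The open ball with center $0$ and radius $r$ is $B_r$. Given an additive (hence $\Q$-linear) map $L:X\to X^*$, we always write
\[
q(x)=\langle Lx,x\rangle .
\]
For fixed $x,y$, the expression $q(y+tx)$ is a polynomial in $t\in\Q$ of degree at most two, in which $t^2$ has coefficient $q(x)$. If $q$ vanishes on $S$, it vanishes at every vector of rational norm. If $q\equiv0$, then $\langle Lx,y\rangle=-\langle Ly,x\rangle$, so $L$ is linear and skew symmetric. On a plane with basis $e_1,e_2$ we have
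\begin{equation}\label{coord}
q(ue_1+ve_2)=uf_1(u)+vf_2(v)+vg_1(u)+ug_2(v)
\end{equation}
with additive functions $f_1,f_2,g_1,g_2:\R\to\R$.

A derivation is an additive map $\partial:\R\to\R$ with $\partial(uv)=u\,\partial v+v\,\partial u$. A nonzero derivation is unbounded on every interval, and every subfield of $\R$ of cardinality less than $\cont$ is annihilated by some nonzero derivation; see \cite[Chapter 14]{Ku}.

\section{The main result}

We begin with the part of the theorem of \cite{H} that survives in every space of dimension at least two.

\begin{proposition}\label{additive}
Let $\dim X\ge2$, and let $T:X\rightrightarrows X^*$ have a convex domain containing a ball of radius greater than $1$. Then $T$ is $\{1\}$-bimonotone iff there are $v^*\in X^*$ and an additive map $L:X\to X^*$, with $q=0$ on $S$, such that $T(x)=\{Lx+v^*\}$ for all $x\in\dom T$.
\end{proposition}

\begin{proof}
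The condition is clearly sufficient. Conversely, let $T$ be $\{1\}$-bimonotone. After a translation, $0\in T(0)$ and $B_R\subseteq\dom T$, where $R=1+2\varepsilon$ and $0<\varepsilon<1/2$. We will use the following observation.

\smallskip
(P) \emph{Let $L$ be additive with $q=0$ on $S$, and let $Lx\in T(x)$ for all $x$ in an open set $U$. If $y\in\dom T$ is at distance $1$ from some point of $U$, then $T(y)=\{Ly\}$.}

\smallskip
Indeed, if $y^*\in T(y)$, $s\in S$ and $y+s\in U$, then $0=\langle L(y+s)-y^*,s\rangle=\langle Ly-y^*,s\rangle$. These $s$ form a nonempty relatively open subset of $S$, so they span $X$.

Assume first that $\dim X=2$ and that $T$ is single-valued with domain $B_R$. Fix $s\in S$ and set $f(x)=T(x+s)-T(x)$. Let $I$ be the component of $-s$ in $\{t\in S:\|t+s\|<1+\varepsilon\}$. This is an open arc, not containing $s$, whose endpoints are at distance $1+\varepsilon$ from $-s$. It is not a segment, since it would then have length greater than $2$. A convex curve has a Lipschitz parametrization and a tangent at all but countably many points. Hence $S$ has nonparallel tangents at two points $t_1,t_2$ of $I'=I\setminus\{-s\}$.

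For $x\in B_\varepsilon$ and $t\in I'$, the points $x$, $x+s$, $x+t$, $x+s+t$ lie in $B_R$. Applying (\ref{bimon}) to the sides of this rhombus, we see that $f(x+t)-f(x)$ annihilates both $s$ and $t$. So $f(x+t)=f(x)$. Consequently,
\[
f(x+t-t')=f(x)\qquad\text{if } t,t'\in I' \text{ and } x,\ x+t-t'\in B_\varepsilon .
\]
When $t$ and $t'$ run over arbitrarily short arcs around $t_1$ and $t_2$, the vectors $(t-t_1)+(t'-t_2)$ cover a neighborhood of $0$. This holds because, by Brouwer's theorem, a continuous map of the plane with an invertible derivative at a point is open at that point. Thus $f$ is locally constant on $B_\varepsilon$, hence constant, and
\begin{equation}\label{local}
T(x+s)=T(x)+T(s)\qquad(x\in B_\varepsilon,\ s\in S).
\end{equation}

By the intermediate value theorem, every vector of norm at most $2$ is a difference of two unit vectors. If $x,h,x+h\in B_\varepsilon$ and $h=s-s'$, then (\ref{local}) gives $T(x+h)+T(s')=T(x)+T(s)$. Comparing with the case $x=0$, we get $T(x+h)=T(x)+T(h)$. So the formula $Lx=nT(x/n)$, for large integers $n$, defines an additive map equal to $T$ on $B_\varepsilon$. By (\ref{local}), $T-L$ is locally constant on the connected set $S+B_\varepsilon$. Let $w$ be its value there. The pairs $0,\pm s$ give $q(s)\pm\langle w,s\rangle=0$, whence $w=0$ and $q=0$ on $S$. Now (P), with $U=S+B_\varepsilon$, shows that $T=L$ on $B_R$.

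In the general case, take a selection $T_0$ of $T$ on $B_R$ with $T_0(0)=0$. By the above, for each two-dimensional subspace $P$ there is an additive map $L_P:P\to P^*$ with $L_Px=T_0(x)|_P$ on $P\cap B_R$. Testing against an arbitrary $y$, in a plane containing $x$ and $y$, shows that $Lx=nT_0(x/n)$ does not depend on the integer $n>\|x\|$. It also shows that $L=T_0$ on $B_R$, and that $(Lx)|_P=L_Px$ for $x\in P$. Hence $q(x)=\langle Lx,x\rangle$ vanishes on $S$ and satisfies $q(x+y)+q(x-y)=2q(x)+2q(y)$. By the classical argument of Jordan and von Neumann, the polarization
\begin{equation}\label{polar}
q(x+y)-q(x)-q(y)=\langle Lx,y\rangle+\langle Ly,x\rangle
\end{equation}
is additive in $x$. So is its last term, and therefore $L$ is additive.

Finally, (P) with $U=B_R$ gives $T(y)=\{Ly\}$ on $\dom T\cap B_2$. Suppose that this holds on $\dom T\cap B_n$, and let $y\in\dom T$ with $n\le\|y\|<n+1$. By convexity, $y-y/\|y\|$ is an interior point of $\dom T\cap B_n$, so (P) applies to $y$. Induction completes the proof.
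\end{proof}

\begin{theorem}\label{main}
Let $X$ be a Banach space with $\dim X\ge3$, and let $\Omega\subseteq X$ be a convex set containing a ball of radius greater than $1$. The following are equivalent:

(i) Every $\{1\}$-bimonotone operator with domain $\Omega$ has the form $T(x)=Ax+v^*$, with $A:X\to X^*$ linear and skew symmetric and $v^*\in X^*$.

(ii) $X$ is not a finite-dimensional inner product space.
\end{theorem}

\begin{proof}
In the Euclidean space $\R^n$, take a nonzero derivation $\partial$ and set
\begin{equation}\label{deriv}
Lx=(\partial x_1,\dots,\partial x_n),\qquad\text{so that}\qquad q(x)=\tfrac12\partial(\|x\|^2).
\end{equation}
Then $q$ vanishes on $S$ but not on any neighborhood of $0$. Thus (i) implies (ii).

Assume now that (i) fails. By Proposition \ref{additive} there is an additive $L$ with $q=0$ on $S$ and $q\not\equiv0$. We first show that $X$ is an inner product space, and then that its dimension is finite.

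Let $q(x)\ne0$, let $P$ be a two-dimensional subspace containing $x$, and let $Y\supseteq P$ be a three-dimensional subspace. Choose a rational $r>\|x\|$ and set
\[
\Sigma=\{y\in Y:\|y+x\|=\|y-x\|=r\}.
\]
This set is compact, symmetric about $0$, and disjoint from $\R x$.

Let us check that $\Sigma$ meets each half-plane $H=\{\lambda x+\mu z:\lambda\in\R,\ \mu>0\}$, $z\in Y\setminus\R x$, in a point or a segment. The interval $\{\lambda:\|\lambda x+\mu z\|\le r\}$ is nonempty for $\mu$ in some interval $[-m,m]$. Its length $\ell(\mu)$ is concave and continuous there, and $\ell(0)>2$. For $0<\mu<m$ only its endpoints give vectors of norm $r$. So the level $\mu$ contains exactly one point of $\Sigma$ if $\ell(\mu)=2$, and none otherwise. For $\mu=m$ the whole interval gives vectors of norm $r$. If $\ell(m)<2$, the equation $\ell(\mu)=2$ has exactly one positive solution, and $\Sigma\cap H$ is a point. If $\ell(m)\ge2$, then $\ell>2$ on $[0,m)$, and $\Sigma\cap H$ is a point or a segment at level $m$.

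The compact set $\Sigma$ thus maps continuously onto the circle of these half-planes, with connected fibers. Hence $\Sigma$ is connected.

For $y\in\Sigma$, the polynomial $q(y+tx)$ vanishes at $t=\pm1$, so
\[
q(y+tx)=(t^2-1)\,q(x)\qquad(t\in\Q).
\]
For rational $t\ne\pm1$, the continuous function $y\mapsto\|y+tx\|$ therefore takes only irrational values on $\Sigma$. It must be constant on $\Sigma$. Pick $y\in\Sigma\cap P$. Since $-y\in\Sigma$, we obtain $\|y+tx\|=\|y-tx\|$ for these $t$, and by continuity for all real $t$. In other words, the linear map of $P$ which fixes $y$ and sends $x$ to $-x$ is an isometry.

The same argument applies with $x$ replaced by $y+tx$, for every rational $t\neq\pm1$. So the compact group of linear isometries of $P$ is infinite. With respect to an invariant inner product it is an infinite closed subgroup of $O(2)$, and it contains all rotations. Hence $P$ is Euclidean. This holds for every plane on which $q$ is not identically zero. Given any $a,b\in X$, we have $q(a+tx)\ne0$ for all but at most two rational $t$. So the norm satisfies the parallelogram law for $a+tx$ and $b$, and letting $t\to0$, for $a$ and $b$. Thus $X$ is a Hilbert space, which we identify with $X^*$.

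Next we show that $q(x)=\frac12\partial(\|x\|^2)$ for some derivation $\partial$. Use (\ref{coord}) with orthonormal $e_1,e_2$. If $\sqrt{u^2+v^2}$ is rational, then $q(ue_1\pm ve_2)=0$, so
\begin{equation}\label{circle}
uf_1(u)+vf_2(v)=0,\qquad vg_1(u)+ug_2(v)=0 .
\end{equation}
Given $\lambda\ne0$, put $u=\lambda+1/\lambda$ and $w=\lambda-1/\lambda$. For a large integer $n$ there is $v>0$ with $w^2+v^2=(n-1/n)^2$, and then $u^2+v^2=(n+1/n)^2$. Applying (\ref{circle}) to $(u,v)$ and $(w,v)$ gives $uf_1(u)=wf_1(w)$ and $wg_1(u)=ug_1(w)$. After expansion these read
\[
f_1(\lambda)=-\lambda^2f_1(1/\lambda),\qquad g_1(\lambda)=\lambda^2g_1(1/\lambda).
\]
These are the equations of \cite{K,J}, and we recall how they are solved. Applying either function $\varphi=f_1,g_1$ to the identity $\frac1{\lambda^2-\lambda}=\frac1{\lambda-1}-\frac1\lambda$ yields $\varphi(\lambda^2)=2\lambda\varphi(\lambda)-\lambda^2\varphi(1)$. By polarization, $\lambda\mapsto\varphi(\lambda)-\varphi(1)\lambda$ is a derivation. Since $f_1(1)=0$, $f_1$ is a derivation. The derivation associated with $g_1$ satisfies both displayed equations, so it is zero and $g_1$ is linear.

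By symmetry, $f_2$ is a derivation and $g_2$ is linear. By (\ref{circle}), $g_1=-g_2$, and $f_1(u^2)=-f_2(1-u^2)=f_2(u^2)$ for $|u|\le1$, so $f_1=f_2$. Hence $q(x)=\frac12f_1(\|x\|^2)$ on this plane. The derivation $f_1$ is determined by the values of $q$ on any one line through $0$ in the plane. As any two such lines of $X$ lie in a common plane, the same derivation $\partial$ serves for all of $X$, and $\partial\ne0$. Now (\ref{polar}) becomes
\[
\langle Lx,y\rangle+\langle Ly,x\rangle=\partial\langle x,y\rangle .
\]

If $X$ contained an infinite orthonormal sequence $(e_i)$, we could choose $|y_i|\le2^{-i}$ with $|\partial y_i|\ge i+\|Le_i\|$ and set $y=\sum y_ie_i$. Then $\|y\|\le1$, and $|\langle Ly,e_i\rangle|=|\partial y_i-\langle Le_i,y\rangle|\ge i$ for all $i$, which is impossible. So $\dim X<\infty$ and (ii) fails.
\end{proof}

Remarks:

\begin{enumerate}
\item The bound on the radius is sharp in every nonzero space. No point of $B_1$ is at distance $1$ from $0$. So an operator on $B_1$ that vanishes everywhere except at $0$ is $\{1\}$-bimonotone, and it is not bimonotone.

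\item Completeness was needed only to rule out infinite-dimensional inner product spaces. Hence (i) holds in every normed space of dimension at least three whose norm does not come from an inner product. For inner product spaces completeness cannot be dropped, since (\ref{deriv}) also defines an operator on the finitely supported sequences in $\ell^2$.

\item An additive map which is bounded on a ball is linear, and a linear map with $q=0$ on $S$ is skew symmetric. So every $\{1\}$-bimonotone operator as in Proposition \ref{additive} which is not bimonotone is unbounded on each ball in its domain.
\end{enumerate}

\section{The case of the plane}

In a plane the set $\Sigma$ is disconnected, and Theorem \ref{main} fails for most norms. We identify $\R^2$ with its dual through the usual pairing. The norms on $\R^2$, with uniform convergence on bounded sets, form a locally compact metrizable space, hence a Baire space. A set of norms is residual if it contains a dense $G_\delta$ set.

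\begin{theorem}\label{plane}
Every norm in a residual set of norms on $\R^2$ has the following property. For each subfield $F\subseteq\R$ of cardinality less than $\cont$, there is an $F$-linear map $L:\R^2\to\R^2$ with $q=0$ on $S$ and $q\not\equiv0$. Consequently, for these norms no set $D$ of cardinality less than $\cont$ is sufficient.
\end{theorem}

Note that the residual set does not depend on $F$ or $D$. The proof compares two estimates of transcendence degrees. The first says that the unit vectors of a typical norm satisfy few algebraic relations. The second says that a linear dependence among the equations $q(s)=0$ produces one relation too many.

For a subfield $K\subseteq\R$, let $\td(s_1,\dots,s_k/K)$ be the transcendence degree over $K$ of the field generated by $K$ and the coordinates of $s_1,\dots,s_k\in\R^2$. Set
\[
C=\Big\{1+\sum_{j\ge1}\epsilon_j4^{-j^2}:\epsilon_j\in\{0,1\}\Big\},\qquad E=\Q(C).
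\]
The compact set $C$ has cardinality $\cont$, and for each $n$ it is covered by $2^n$ intervals of length $4^{-n^2}$. It therefore has box dimension zero, and $C^m\times\R^d$ has Hausdorff dimension $d$ for all $m$ and $d$.

\begin{lemma}\label{typical}
For every norm in a residual set, any $k\ge1$ pairwise nonparallel unit vectors satisfy $\td(s_1,\dots,s_k/E)\ge k$.
\end{lemma}

\begin{proof}
Fix $k$, and call a $k$-tuple of nonzero, pairwise nonparallel vectors \emph{special} if its transcendence degree over $E$ is less than $k$. For a special tuple there are $m$, $c\in C^m$ and $t\in\R^{k-1}$ such that each coordinate $y$ of the tuple is algebraic over $\Q(c,t)$. Thus $y$ is a simple root of $p(c,t,\cdot)$ for some polynomial $p$ with integer coefficients. There are countably many choices for these $2k$ polynomials. For each choice, the implicit function theorem expresses the simple roots locally as smooth functions of $(c,t)$. Hence the special tuples are covered by countably many compact sets $Z\subseteq(\R^2\setminus\{0\})^k$, each a Lipschitz image of a subset of some $C^m\times\R^{k-1}$. These sets have Hausdorff dimension at most $k-1$. Refining the cover, we may assume that on each $Z$ the directions of the $k$ vectors lie in $k$ disjoint closed arcs of the projective line.

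The norms for which $Z$ contains a tuple of unit vectors form a closed set, since $Z$ is compact. It remains to show that this set has empty interior. Any norm can be approximated by a norm $N$ such that, off the origin, $N^2$ is smooth and has a positive definite Hessian. Choose smooth functions $\varphi_1,\dots,\varphi_k$ on $\R^2\setminus\{0\}$, even and homogeneous of degree zero, with $\varphi_i(s_j)=\delta_{ij}$ for all $(s_1,\dots,s_k)\in Z$. For small $a\in\R^k$,
\[
N_a=\Big(1+\sum_ia_i\varphi_i\Big)N
\]
is again a norm. If a tuple in $Z$ consists of unit vectors of $N_a$, then $a_i=1/N(s_i)-1$ for all $i$. Such vectors $a$ lie in a Lipschitz image of $Z$, which has measure zero in $\R^k$. So there are arbitrarily small $a$ for which $Z$ contains no tuple of unit vectors of $N_a$.
\end{proof}

Let $s_1,\dots,s_n\in\R^2\setminus\{0\}$, and let $M$ be a subspace of $\R^n$ with basis $c^1,\dots,c^r$. Call $\omega\in\R^n$ an \emph{$M$-stress} if both rows of the $2\times n$ matrix with columns $\omega_is_i$ belong to $M$. Equivalently, there are $y_1,\dots,y_r\in\R^2$ such that
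\begin{equation}\label{stress}
\omega_is_i=\sum_\alpha c_i^\alpha y_\alpha\qquad(1\le i\le n).
\end{equation}

\begin{lemma}\label{count}
In this setting, let $K\subseteq\R$ be a countable field with $c^\alpha\in K^n$ for all $\alpha$. Assume that the vectors $w_\alpha=\sum_ic_i^\alpha s_i$ belong to $K^2$ and are not all zero. If the $M$-stresses form a line spanned by a vector $\omega$ with no zero entry, then $\td(s_1,\dots,s_n/K)\le n-1$.
\end{lemma}

\begin{proof}
Take $y=(y_\alpha)$ as in (\ref{stress}). Since $y\ne0$, we may rescale $\omega$ and $y$ so that some coordinate of $y$ is transcendental over the countable field generated by $K$ and the coordinates of $s=(s_i)$. It is then enough to prove that $\td(s,y/K)\le n$.

The point $(s,y)\in\R^{2n+2r}$ satisfies the following $2r+n$ scalar polynomial equations over $K$:
\[
G_\alpha:=\sum_ic_i^\alpha s_i-w_\alpha=0,\qquad
H_i:=\det\Big(s_i,\sum_\alpha c_i^\alpha y_\alpha\Big)=0 .
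\]
We claim that their differentials at this point are linearly independent. A linear relation among them can be written as
\[
\sum_i\lambda_i\,dH_i=\sum_\alpha\det(dG_\alpha,z_\alpha),\qquad\lambda_i\in\R,\ z_\alpha\in\R^2 .
\]
Comparing the terms in $ds_i$, we find $\lambda_i\omega_is_i=\sum_\alpha c_i^\alpha z_\alpha$. So $(\lambda_i\omega_i)$ is an $M$-stress, and all $\lambda_i$ are equal to one number $\lambda$. The terms in $dy_\alpha$ now give $\lambda w_\alpha=0$ for every $\alpha$, whence $\lambda=0$. Then every $z_\alpha$ is zero, because the $c^\alpha$ are independent. This proves the claim.

In characteristic zero, the transcendence degree of a finitely generated extension of $K$ is the dimension of its space of derivations over $K$. Here such a derivation is determined by its values on the $2n+2r$ coordinates, and these values satisfy $2r+n$ independent linear equations. Hence $\td(s,y/K)\le n$.
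\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
Fix a norm as in Lemma \ref{typical} and a field $F$ with $|F|<\cont$. Regard $\R^2\otimes_F\R^2$ as a real vector space through its second factor. Every real linear functional on it has the form $a\otimes b\mapsto\langle La,b\rangle$ with an $F$-linear map $L$. So it suffices to find $x$ such that $x\otimes x$ is not in the real span of $\{s\otimes s:s\in S\}$. Suppose that there is no such $x$.

Fix a set $S^+\subseteq S$ containing exactly one point of each antipodal pair. For every $x\in C\times\{0\}$ choose a shortest relation
\begin{equation}\label{relation}
\sum_{i=0}^k\omega_i\,(s_i\otimes s_i)=0,\qquad s_0=x,\quad\omega_0=1,\quad s_1,\dots,s_k\in S^+ .
\end{equation}
Then $k\ge1$, all $\omega_i$ are nonzero, and the tensors $s_i\otimes s_i$, $1\le i\le k$, are linearly independent. In particular, $s_1,\dots,s_k$ are distinct. Let
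\[
W=\Big\{c\in F^{k+1}:\sum_{i=0}^kc_is_i=0\Big\},
\]
and let $W_\R$ be its real span in $\R^{k+1}$. Tensoring the exact sequence $0\to W\to F^{k+1}\to\R^2$ with $\R$ over $F$ shows that (\ref{relation}) means exactly that $\omega$ is a $W_\R$-stress of $s_0,\dots,s_k$. Since $\omega_0s_0\ne0$, some $c\in W$ has $c_0\ne0$. Thus $x$ is determined by $W$ and $s_1,\dots,s_k$.

There are only $|F|<\cont$ possibilities for $(k,W)$. So one pair $(k,W)$ occurs for an infinite sequence of distinct points $x^{(j)}$, with associated unit vectors $s_i^{(j)}$. Passing to a subsequence, we may assume that for each $i\ge1$ the sequence $(s_i^{(j)})_j$ is constant or injective. Let $I\subseteq\{1,\dots,k\}$ be the set of indices for which it is injective. Then $I\ne\emptyset$, since the $x^{(j)}$ are distinct. After passing to a further subsequence, all the vectors $s_i^{(j)}$ with $i\in I$ and $j\ge1$ are distinct, hence pairwise nonparallel.

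Let $F_0\subseteq F$ be the field generated by the entries of a basis of $W$. Let $K_0$ be generated by $F_0$ and the coordinates of the constant vectors $s_i$, $i\in\{1,\dots,k\}\setminus I$. It has a finite transcendence degree $d$ over $\Q$. Let $K_j$ be generated by $K_0$ and the coordinates of $x^{(j)}$. We claim that for each $j$ there is a nonempty $J_j\subseteq I$ with
\begin{equation}\label{deficit}
\td\big((s_i^{(j)})_{i\in J_j}/K_j\big)\le|J_j|-1 .
\end{equation}

Fix $j$ and drop the superscript. For $J\subseteq I$, let $M_J\subseteq\R^J$ consist of the restrictions to $J$ of those vectors of $W_\R$ that vanish on $I\setminus J$. The restriction of $\omega$ to $I$ is a nonzero $M_I$-stress of $(s_i)_{i\in I}$. Choose a minimal $J$ such that $(s_i)_{i\in J}$ has a nonzero $M_J$-stress. An $M_J$-stress that vanishes at $i$ restricts to an $M_{J\setminus\{i\}}$-stress. So nonzero $M_J$-stresses have no zero entry, and therefore the $M_J$-stresses form a line. Let $\omega'$ span it.

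The space $M_J$ is defined by linear algebra over $F_0$. It thus has a basis $c^1,\dots,c^r$ consisting of restrictions of vectors $\tilde c^\alpha\in W\cap F_0^{k+1}$ that vanish on $I\setminus J$. Then
\[
w_\alpha:=\sum_{i\in J}c_i^\alpha s_i=-\sum_{i\in\{0,\dots,k\}\setminus I}\tilde c_i^\alpha s_i\in K_j^2 .
\]
Write $\omega_i's_i=\sum_\alpha c_i^\alpha y_\alpha$. Since the $c_i^\alpha$ belong to $F$,
\[
\sum_{i\in J}\omega_i'\,(s_i\otimes s_i)=\sum_\alpha w_\alpha\otimes y_\alpha .
\]
The left side is nonzero by linear independence, so the $w_\alpha$ are not all zero. Lemma \ref{count} now gives (\ref{deficit}) with $J_j=J$.

Finally, consider the vectors $s_i^{(j)}$ with $1\le j\le d+1$ and $i\in J_j$. They are $n=\sum_j|J_j|$ pairwise nonparallel unit vectors. The field generated by $E$ and $K_0$ contains every $K_j$, and has transcendence degree at most $d$ over $E$. By (\ref{deficit}), the transcendence degree of these $n$ vectors over $E$ is at most
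\[
d+\sum_{j=1}^{d+1}(|J_j|-1)=n-1 .
\]
This contradicts Lemma \ref{typical}, so the required $L$ exists.

If $|D|<\cont$, take $F=\Q(D)$. Then $q(\rho s)=\rho^2q(s)=0$ for $\rho\in D$ and $s\in S$. So $L$ is $D$-bimonotone and not bimonotone.
\end{proof}

The conclusion of Theorem \ref{plane} does not extend to all norms, or even to all strictly convex ones:

\begin{proposition}\label{rigid}
Let $\dim X=2$. Assume that, in the coordinates of some basis, $S$ contains the arc $\{(u,1-\kappa u^2):|u|\le\delta\}$, where $\delta>0$ and $\kappa\in\{0,1\}$. Then statement (i) of Theorem \ref{main} holds for every convex $\Omega$ containing a ball of radius greater than $1$. In particular, it holds whenever $X$ is not strictly convex.
\end{proposition}

\begin{proof}
By Proposition \ref{additive} we must show that $q\equiv0$ if $q=0$ on $S$. For $|u|\le\delta$, the expression $q(tu,1-\kappa t^2u^2)$ given by (\ref{coord}) is a polynomial in $t\in\Q\cap[0,1]$ that vanishes identically. Its coefficients give
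\begin{gather*}
f_2(1)=0,\qquad g_1(u)=-g_2(1)u,\qquad uf_1(u)=\kappa f_2(u^2),\\
\kappa\big(ug_2(u^2)+u^2g_1(u)\big)=0,\qquad\kappa u^2f_2(u^2)=0 .
\end{gather*}
An additive function that vanishes on an interval is zero. Hence $f_1=0$, and
\[
q(u,v)=u\big(g_2(v)-g_2(1)v\big)+vf_2(v)
\]
for all $u,v$. If $\kappa=1$, the last two coefficients show that $g_2$ is linear and $f_2=0$, so $q\equiv0$. If $\kappa=0$, note that $q$ is affine in $u$, and that each horizontal line with $|v|<1$ meets $S$ twice. So $q$ vanishes on a neighborhood of $0$, hence everywhere.
\end{proof}

We can now collect the values of $\nu$ that have been obtained.

\begin{corollary}
Let $X$ be a Banach space with $\dim X\ge2$.

(i) If $X$ is infinite-dimensional, or if $\dim X\ge3$ and $X$ is not an inner product space, then $\nu(X)=1$.

(ii) If $X$ is a finite-dimensional inner product space, then $\nu(X)=\cont$.

(iii) On $\R^2$, the norms with $\nu=\cont$ form a residual set, and the norms with $\nu=1$ form a dense set.
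\end{corollary}

\begin{proof}
(i) follows from Theorem \ref{main}. For (ii), given $|D|<\cont$, use (\ref{deriv}) with a nonzero derivation that vanishes on $\Q(D)$. Part (iii) follows from Theorem \ref{plane} and Proposition \ref{rigid}, since polygonal norms are dense.
\end{proof}

These results do not determine $\nu(X)$ for every normed plane. In particular, we do not know whether a value other than $1$ and $\cont$ can occur.

\end{document}
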